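# The Limits of Frame-skipping in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A frame-skipping agent senses state only occasionally, and usually repeats its action in between. Kalyanakrishnan et al. bound the value lost to repetition using the "price of inertia", and argue that the shorter horizon can make up for this loss. We determine how much sensing an assumption of this kind can save a learner.

For the price of inertia itself, there is a sharp threshold. Either repeating one action forever is already good enough, or no open-loop sampling scheme improves on the minimax rate without skipping. We then define a price of order $m\ge2$, under which the number of sensing steps stays bounded as the horizon grows. With a fixed number of actions, and up to a logarithm, estimating optimal values to relative accuracy $\epsilon$ takes $\epsilon^{-2-2/m}$ sensing steps per state. Learning a policy takes $\epsilon^{-2-\min\{1,\,4/(m-1)\}}$. Thus control is strictly harder than estimation for every $m\ge3$, and its rate does not improve between orders two and five.

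## 1 Introduction

Raising the frame rate of a task lengthens its horizon $H=1/(1-\gamma)$. A learner that observes single transitions pays for this: it needs about $H/\epsilon^2$ observations of each state-action pair to find a policy with loss $\epsilon H$ [12, 13]. The usual remedy is to skip frames and repeat actions [2, 3].

Kalyanakrishnan et al. [1] measure a task's tolerance of repetition by its *price of inertia* $\Delta_M$, the largest cost of repeating an action once. They prove a tight bound on the resulting value deficit, and suggest that intermediate frame-skips are best when $\Delta_M$ is small. Their analysis takes the error of learning as given. In this paper, we ask how far it can be carried when that error must be paid for with observations.

After surveying related work (Section 2) and defining the problem (Section 3), we show that the price of inertia gives an all-or-nothing guarantee (Section 4). If it is bounded by a number slightly below $\epsilon$, the factor $H$ disappears, but only because the agent need never change its action. If the bound is slightly above $\epsilon$, the whole factor remains.

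In Section 5 we replace the first difference that defines $\Delta_M$ by a difference of order $m\ge2$. If this price is at most $\Delta$, we show that the minimax number of sensing steps per state is about
$$\epsilon^{-2}\min\{H,(\Delta/\epsilon)^{\alpha}\},$$
with the following exponents $\alpha$.

| Order $m$ | 2 | 3 | 4 | 5 | 6 | In general |
|---|---|---|---|---|---|---|
| Estimating $V^\star$ | 1 | 2/3 | 1/2 | 2/5 | 1/3 | $2/m$ |
| Control | 1 | 1 | 1 | 1 | 4/5 | $\min\{1,4/(m-1)\}$ |

The upper bounds use only action-repetition. The lower bounds allow adaptively chosen open-loop sequences of any length, and all come from one family of MDPs with 362 states and five actions. We conclude in Section 6.

## 2 Literature Survey

Hansen et al. [4] use open-loop action sequences to reduce sensing. The works closest to ours bound the value lost by repeating actions. Besides [1], Metelli et al. [5] do so under Lipschitz assumptions. Zhong and Ouyang [6] find the exact leading loss for controlled jump processes; their local freezing cost is a continuous-time relative of our second-order price. The deficit calculation in our Lemma 4 is of this familiar kind. These papers do not determine the minimax number of observations.

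Baird [7] and Tallec et al. [8] explain why action gaps become hard to learn at high frame rates. Zhang et al. [9] quantify the trade-off between temporal resolution and data for Monte Carlo evaluation of linear-quadratic systems. Higher-order time discretisations are developed by Mou and Zhu [10] for prediction, and by Zhu et al. [11] for control. They assume smooth dynamics. Following [1], we constrain only the optimal values of repeated actions. To our knowledge, the resulting threshold and exponents are new.

Without skipping, estimation and control have the same minimax rate [12, 13]. We borrow the total-variance argument of Azar et al. [12], and the use of rare transitions to absorbing states in hard instances [12, 14]. Our change of measure is standard [15]. Lemma 5 is a discrete form of the classical Landau–Kolmogorov inequality.

## 3 Problem Definition

### 3.1 Background: MDPs

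Let $M=(S,A,R,T,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $\gamma\in[1/2,1)$. Write $T^a$ for the transition matrix of action $a$, and $\|\cdot\|$ for the max norm. The *gap* of $a$ at $s$ is $g^a(s)=V^\star(s)-Q^\star(s,a)$. Policies may be randomised and history-dependent. By telescoping, the *loss* of a policy $\pi$ at $s$ is
$$V^\star(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg^{a_t}(s_t).\tag{1}$$

Repeating each action $d$ times induces an MDP $M_d$ with horizon $H_d=1/(1-\gamma^d)\le H$. For $d\le H$, we have $1-\gamma^d\ge1-e^{-d/H}\ge d/(2H)$, and so $H_d\le2H/d$.

We use two published results.

**Fact A** [13, Theorem 1]. Consider an MDP with known rewards in $[0,1]$ and any horizon $H>1$, and let $\epsilon\in(0,1]$. Then $O(H\epsilon^{-2}\log(|S||A|/(\epsilon\delta)))$ independent transitions from each state-action pair suffice to find, with probability $1-\delta$, a policy whose loss is at most $\epsilon H$ at every state.

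**Fact B** [16, Theorem 1]. Let $\mathrm{sd}$ be the uncorrected empirical standard deviation of $n$ i.i.d. variables in $[0,1]$. With probability at least $1-3e^{-\iota}$, their empirical mean is within $\mathrm{sd}\sqrt{2\iota/n}+3\iota/n$ of their expectation.

### 3.2 Learning with frame-skipping

A *query* specifies a state $s$ and an action sequence $b\in A^d$, for any $d\ge1$. The sequence is executed from $s$. As in [1], the learner observes only the discounted return $G$ and the final state $s'$. Each query counts as one sensing step. The learner may randomise, choose its queries adaptively, and decide when to stop.

**Estimation problem.** Output $\hat V$ with $\|\hat V-V^\star\|\le\epsilon H$.

**Control problem.** Output a policy $\hat\pi$ with $\|V^\star-V^{\hat\pi}\|\le\epsilon H$. This policy may sense every frame when it is executed.

The *complexity* of a problem on a known class of MDPs is the least worst-case expected number of queries, among learners that succeed with probability at least $3/4$ on every member.

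### 3.3 Prices of inertia

Let $Q^\star(s,a^d)$ be the value of taking $a$ for $d$ steps and then acting optimally, so that $Q^\star(s,a^0)=V^\star(s)$. By (1),
$$F_{s,a}(d):=V^\star(s)-Q^\star(s,a^d)=\sum_{j<d}\big((\gamma T^a)^jg^a\big)(s).\tag{2}$$
Write $\nabla F(d)=F(d+1)-F(d)$. The price of inertia of [1] is
$$\Delta_M=\max_{s,a}\nabla F_{s,a}(1)=\max_a\|\gamma T^ag^a\|.$$
For $m\ge2$, we define the *price of order $m$* as
$$\Delta^{(m)}_M=H^{m-1}\max_{s,a}|\nabla^mF_{s,a}(0)|=\max_a\big\|\big(H(I-\gamma T^a)\big)^{m-1}g^a\big\|.\tag{3}$$
It involves only $m$ repetitions. For example,
$$\Delta_M^{(2)}=H\max_{s,a}|V^\star(s)-2Q^\star(s,a)+Q^\star(s,a^2)|.$$

The factor $H^{m-1}$ accounts for the frame rate. If the state changes with probability at most $\ell/H$ per step, then $\|H(I-\gamma T^a)\|\le1+2\ell$. Since $0\le g^a\le(I-\gamma T^a)V^\star$, such a task has $\Delta_M^{(m)}\le(1+2\ell)^m$, whatever $H$ may be.

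**Proposition 1.** *We have $\Delta_M\le\Delta^{(2)}_M\le\Delta^{(3)}_M\le\cdots$. Also, $|\nabla^mF_{s,a}(d)|\le\Delta^{(m)}_M/H^{m-1}$ for all $m\ge2$ and $d\ge0$.*

*Proof.* The inverse of $H(I-\gamma T^a)$ is the stochastic matrix $(1-\gamma)\sum_j(\gamma T^a)^j$. Hence $\|(H(I-\gamma T^a))^kg^a\|$ is non-decreasing in $k\ge0$. Moreover, $\|\gamma T^ag^a\|\le\|g^a\|$. The second claim follows from $\nabla^mF_{s,a}(d)=((\gamma T^a)^d(\gamma T^a-I)^{m-1}g^a)(s)$. ∎

For given $S$, $A$ and $\gamma$, let $\mathcal C_1(\Delta)$ be the class of MDPs with $\Delta_M\le\Delta$. For $m\ge2$, let $\mathcal C_m(\Delta)$ be the class with $\Delta_M^{(m)}\le\Delta$.

## 4 Control with a Small Price of Inertia

### 4.1 Hiding rewards

All our lower bounds use the following device. Fix $\eta\in(0,1]$ and put $\beta=\gamma(1-\eta/H)$, so that $1-\beta=(1+\eta\gamma)/H$. A *core* is an MDP with discount factor $\beta$, transition matrices $P^a$, and two alternative reward functions $\rho_+,\rho_-$ taking values in $[1/4,3/4]$.

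For $\theta=\pm1$, form an MDP $M_\theta$ with discount factor $\gamma$ by adding absorbing states *win* and *lose*. The reward is 1 at *win* and 0 everywhere else. Taking $a$ at a core state $s$ leads

- to *win* with probability $(\eta/H)\rho_\theta(s,a)$,
- to *lose* with probability $(\eta/H)(1-\rho_\theta(s,a))$, and
- otherwise to a state drawn according to $P^a$.

Let $S_0$ be the number of states of $M_\theta$.

**Lemma 2.**

*(i) At core states, the values and gaps of $M_\theta$ are $\eta\gamma$ times those of the core. Gaps vanish at the absorbing states, and $\gamma T^a$ acts as $\beta P^a$ on functions vanishing there. A fixed policy induces the same law of core trajectories for both signs.*

*(ii) For a query $(s,b)$ from a core state, the KL divergence between the observations under $M_+$ and $M_-$ is at most*
$$\frac{16\eta}{3H}\sum_{t<d}\Big(\mathbb E\,[\rho_+(s_t,b_t)-\rho_-(s_t,b_t)]\Big)^2,$$
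*where $s_t$ follows the core. Other queries have divergence zero.*

*(iii) Suppose that $M_+$ and $M_-$ meet the price bound defining $\mathcal C_m(\Delta)$, that no output is correct for both, and that every query has divergence at most $J$. If $|S|\ge S_0$ and the core has at most $|A|$ actions, then the complexity on $\mathcal C_m(\Delta)$ is at least $\lfloor|S|/S_0\rfloor/(2J)$.*

*Proof.* Generate an infinite core trajectory and an independent absorption step $\tau$, with $\Pr(\tau=t)=(1-\eta/H)^t\eta/H$. Nothing observed before absorption depends on $\theta$. Absorption at step $t$ contributes
$$\Pr(\tau=t)\,\gamma^{t+1}H\,\mathbb E\rho_\theta(s_t,a_t)=\eta\gamma\,\beta^t\,\mathbb E\rho_\theta(s_t,a_t)$$
to the value. Part (i) follows.

For (ii), reveal $\tau$ to the learner. If $\tau\ge d$, the law of the observation does not depend on $\theta$. If $\tau=t<d$, the observation is determined by a Bernoulli variable with mean $\mathbb E\rho_\theta(s_t,b_t)$. Now use $\Pr(\tau=t)\le\eta/H$ and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

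For (iii), take $\lfloor|S|/S_0\rfloor$ disjoint copies, each with its own sign. Pad with zero-reward absorbing states and duplicates of an action. The price bound is preserved.

Compare the MDP with all signs positive to the one with the sign of copy $j$ reversed. The event that the output is correct for a positive copy $j$ has probability at least $3/4$ under the first, and at most $1/4$ under the second. Let $N_j$ count queries to copy $j$. The chain rule and data processing give $J\,\mathbb EN_j\ge\mathrm{kl}(3/4,1/4)\ge1/2$, with the expectation taken under the first MDP. Sum over $j$. ∎

### 4.2 A sharp threshold

**Theorem 3.** *Let $\eta\in(0,1)$, $0<\epsilon\le\eta/64$, $|S|\ge4$ and $|A|\ge2$. The complexity of control on $\mathcal C_1(\Delta)$ is*
$$O\!\left(\frac{|S||A|\log(|S||A|)}{\eta^2\epsilon^2}\right)\ \text{ if }\Delta\le(1-\eta)\epsilon,\qquad\quad\Omega\!\left(\frac{\eta|S|H}{\epsilon^2}\right)\ \text{ if }\Delta\ge(1+\eta)\epsilon.$$

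*Proof.* If $a$ is optimal at $s$, then (2) gives $F_{s,a}(d)\le\Delta H$ for every $d$. So repeating $a$ forever loses at most $\Delta H$, which is the limiting case of [1, Lemma 2].

Query each $(s,a^d)$, with $d$ so large that $\gamma^d\le\eta\epsilon/4$. By Hoeffding's inequality, the stated number of queries estimates the value of every infinite repetition to within $\eta\epsilon H/2$. Output the policy that forever repeats the action with the best estimate at its start state. Its loss is at most $(\Delta+\eta\epsilon)H\le\epsilon H$.

For the lower bound, take a core with states $k=\pm1$, actions $a=\pm1$, and a uniformly random next state. Set
$$\rho_\theta(k,a)=\tfrac12+\theta kaU,\qquad U=\frac{(1+\eta)\epsilon}{\eta\gamma\beta}\le\frac{16\epsilon}{\eta}\le\frac14.$$
The core gaps are $U(1-\theta ka)$. Their average over $k$ is $U$, so $\Delta_{M_\theta}=\eta\gamma\beta U=(1+\eta)\epsilon$. Their average over $\theta$ is also $U$. Hence the loss of any policy at a core state, averaged over $\theta$, is
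$$\frac{\eta\gamma U}{1-\beta}=\frac{(1+\eta)\epsilon H}{\beta(1+\eta\gamma)}>\epsilon H.$$
In Lemma 2(ii), all terms with $t\ge1$ vanish because $s_t$ is uniform. Thus $J=O(\epsilon^2/(\eta H))$, and Lemma 2(iii) applies. ∎

Fact A matches this lower bound without skipping any frames. For fixed $\eta$ and $|A|$, one of the two extreme frame-skips is therefore optimal, up to a logarithm, whenever the saving of a factor $H$ is at stake. A guarantee for intermediate skips needs a stronger assumption.

## 5 Learning with Higher-order Prices

Fix $m\ge2$. In this section, constants may depend on $m$ but on nothing else. We take $\Delta\le1$, to which any constant bound reduces by rescaling rewards.

### 5.1 Two ways of skipping frames

The first method is the customary one, which learns and acts with the same frame-skip.

**Lemma 4.** *For $\epsilon\le\Delta$, the complexity of control on $\mathcal C_m(\Delta)$ is*
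$$O\big(|S||A|\,\epsilon^{-2}\min\{H,\Delta/\epsilon\}\log(|S||A|/\epsilon)\big).$$

*Proof.* Let $d=\lceil\epsilon H/(4\Delta)\rceil\le H$. If $a$ is optimal at $s$, then $F_{s,a}(0)=F_{s,a}(1)=0$. Since $\Delta_M^{(2)}\le\Delta$, Proposition 1 gives $F_{s,a}(d)\le\binom d2\Delta/H$. Repeating optimal actions $d$ times therefore loses at most
$$H_d\binom d2\frac\Delta H\le(d-1)\Delta\le\frac{\epsilon H}4.$$

Multiply the rewards of $M_d$ by $H_d/H$ to put them in $[0,1]$. Estimate their means to within $\epsilon/8$ by Hoeffding's inequality. Using these estimates changes the value of each policy by at most $\epsilon H_d/8$.

Now apply Fact A to fresh transitions of $M_d$, with accuracy $\epsilon/4$. In the original units, the total loss is at most $3\epsilon H/4$. The query bound follows from $H_d\le\min\{H,8\Delta/\epsilon\}$. ∎

The second method fits the whole function $F_{s,a}$ to data from several frame-skips. It relies on an interpolation inequality, proved in Appendix A.

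**Lemma 5.** *There is a constant $B\ge1$ with the following property. Let $D\ge1$ be an integer, and let $\phi$ be a sequence with $\phi(0)=0$, $|\nabla^m\phi|\le Z/D^m$, and $|\phi(jD)|\le Z$ for $1\le j<m$. Then, for $1\le d\le D$,*
$$|\phi(1)|\le BZ/D,\qquad|\phi(d)-d\phi(1)|\le BZd^2/D^2.$$

**Lemma 6.** *Let $0<\zeta\le\Delta$ and $x=(\Delta/\zeta)^{1/m}$. On $\mathcal C_m(\Delta)$,*
$$O\big(|S||A|\,\zeta^{-2}\min\{H,x^2\}\log(2|S||A|)\big)$$
*queries suffice to estimate $V^\star$ to within $\zeta H$, with probability at least $3/4$. If $H\ge64Bx^2$, they also yield a policy with loss at most $8Bx\zeta H$.*

*Proof.* Suppose first that $H\ge64Bx^2$. Put $D=\lfloor H/x\rfloor$ and $d=\lfloor D^2/(16BH)\rfloor$. Then $D\ge H/(2x)$, $1\le d\le D\le H$, and $d\ge H/(128Bx^2)$. Hence
$$H_d\le256Bx^2,\qquad BH_d\,d^2/D^2\le1/8.\tag{4}$$
Let $\iota=\ln(12m|S||A|)$, $n=\lceil10^4BH_d\iota/\zeta^2\rceil$ and $\kappa=\iota/n$. Since $x\zeta\le1$,
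$$\kappa H_d\le10^{-4}\zeta^2,\qquad H_d\sqrt{2\kappa}\le1/4.\tag{5}$$

*The algorithm.* Query each $(s,a^t)$ a total of $n$ times, for $t\in\{d,D,2D,\dots,(m-1)D\}$. For $v\in[0,1]^S$, let $E_{s,a,t}(v)$ and $\mathrm{sd}_{s,a,t}(v)$ be the empirical mean and standard deviation of
$$X=G/H+\gamma^tv(s')\in[0,1].$$
Define $r_{s,a,t}(v)=\mathrm{sd}_{s,a,t}(v)\sqrt{2\kappa}+3\kappa$, which is at most $\zeta$.

A *fit* is a vector $v\in[0,1]^S$, together with non-negative sequences $f_{s,a}$, such that
$$f_{s,a}(0)=0,\qquad\min_af_{s,a}(1)=0,\qquad|\nabla^mf_{s,a}|\le\zeta/D^m,$$
and, for every sampled $t$,
$$|v(s)-f_{s,a}(t)-E_{s,a,t}(v)|\le r_{s,a,t}(v).\tag{6}$$
By Proposition 1, Fact B and a union bound, $(V^\star/H,F/H)$ is a fit with probability at least $3/4$. The learner selects any fit $(\hat v,\hat f)$, if there is one. It outputs $H\hat v$ and a policy $\hat\pi$ with $\hat f_{s,\hat\pi(s)}(1)=0$.

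*Comparing two fits.* Let $(v,f)$ and $(v',f')$ be fits. Put $u=v-v'$, $\phi=f-f'$ and $U=\|u\|$. Exchanging the fits if necessary, assume $U=\max_su(s)$. By (6), $|\phi_{s,a}(jD)|\le2(U+\zeta)$. So Lemma 5 applies to each $\phi_{s,a}$ with $Z=2(U+\zeta)$.

Choose $\pi(s)$ with $f_{s,\pi(s)}(1)=0$. Then $\phi_{s,\pi(s)}(1)\le0$, and Lemma 5 and (4) give
$$\phi_{s,\pi(s)}(d)\le\frac{U+\zeta}{4H_d}.$$
Let $\hat P$ be the empirical transition matrix of the queries $(s,\pi(s)^d)$. Let $r$ and $\mathrm{sd}$ be the corresponding vectors, evaluated at $v$. Standard deviation is a seminorm, so the radii at $v'$ are at most $r+U\sqrt{2\kappa}$. Subtracting the two instances of (6), we obtain
$$(I-\gamma^d\hat P)u\le\frac{U+\zeta}{4H_d}+2r+U\sqrt{2\kappa}.$$
The matrix $W=(I-\gamma^d\hat P)^{-1}$ is non-negative and has row sums $H_d$. Applying it and using (5),
$$U\le\frac{U+\zeta}4+2\|Wr\|+\frac U4.\tag{7}$$

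*Bounding the variance.* Put $h=1-v$, and consider $Y=1-X$ over the queries $(s,\pi(s)^d)$. We have $0\le Y\le(1-\gamma^d)+\gamma^dh(s')$. By convexity, $Y^2\le(1-\gamma^d)+\gamma^dh(s')^2$.

By (6) and $f\ge0$, the empirical mean of $Y$ is at least $h(s)-r(s)$. Its square is therefore at least $h(s)^2-2r(s)$. With squares taken entrywise,
$$\mathrm{sd}^2\le(1-\gamma^d)-(I-\gamma^d\hat P)h^2+2r.$$
Hence $W\mathrm{sd}^2\le1+2Wr$, and the Cauchy–Schwarz inequality gives
$$\|Wr\|\le\sqrt{2\kappa H_d(1+2\|Wr\|)}+3\kappa H_d\le\sqrt{2\kappa H_d}\,(1+\|Wr\|)+3\kappa H_d.$$
By (5), $\|Wr\|\le\zeta/8$. Now (7) yields $U\le\zeta$.

*The outputs.* Apply this comparison to the true fit and the selected one. It gives $\|H\hat v-V^\star\|\le\zeta H$. Lemma 5 also gives
$$g^{\hat\pi(s)}(s)=H|\phi_{s,\hat\pi(s)}(1)|\le4B\zeta H/D\le8Bx\zeta.$$
The bound on the loss follows from (1).

Finally, suppose $H<64Bx^2$. Sample only $t=d=1$, and drop the constraint on $\nabla^mf$. The first inequality in (4) still holds, and so does (5). The bound $\phi_{s,\pi(s)}(d)\le0$ is now immediate. The rest of the proof that $U\le\zeta$ is unchanged. ∎

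### 5.2 A hard family of tasks

We construct a core in which each state has a level $z\in[-1,1]$, whose effect on the optimal value is proportional to $\theta Uz$. The sign $\theta$ is visible only briefly after a change of action.

At level 0, the agent must climb towards $+1$ or $-1$, and the wrong direction costs about $\mu U$ per step. It cannot avoid this choice by resting at an extreme level. Frequent switching drags it back to 0, while infrequent switching has a cost of its own. An uncertainty of $U$ in the values thus becomes a loss of $\mu U$ in control.

Take $\eta=1$, so that $\beta=\gamma^2$. Note that
$$\frac H6\le\frac\beta{1-\beta}\le\frac H2,\qquad\frac\gamma{1-\beta}\ge\frac H3.$$
Put $c=\Delta/(32\cdot6^{m-1})$. The family has real parameters $\mu$, $U>0$ and $\nu\in\{0,\mu\}$, subject to
$$\mu\ge4,\qquad\mu^2(1+\nu)^2\le H/6,\qquad U\mu^m\le c.\tag{8}$$

**The clock.** A clock has stages $0,\dots,5$, with rates
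$$(\lambda_0,\dots,\lambda_5)=\big(\mu^2(1+\nu)^2,\ \mu^2,\ 2\mu,\ \mu,\ 1,\ 0\big).$$
At each step, it advances from stage $i$ with probability $\lambda_i(1-\beta)/\beta\le1$, and otherwise stays. Let $\Pi$ be its transition matrix, and put $L=(I-\beta\Pi)/(1-\beta)$. Thus
$$(Lv)(i)=v(i)-\lambda_i\big(v(i+1)-v(i)\big).$$
For $q\in\{1,\mu,2\mu\}$, let $w_q(i)=\prod_{j<i}(1-q/\lambda_j)$. These functions are non-increasing, from 1 to 0, and satisfy $Lw_q=(1+q)w_q$. Define
$$y=\frac{w_\mu}{1+\mu}-\frac{w_{2\mu}}{1+2\mu},\qquad\text{so that}\qquad Ly=w_\mu-w_{2\mu}\ge0.$$

**The tracks.** Each of three tracks carries functions $z,\varphi,\psi$ of the stage.

| Track | $z$ | $\varphi$ | $\psi$ |
|---|---|---|---|
| hold | $z_{\rm h}=(1,\ 1-\nu/\lambda_0,\ 1,\ y(3)/y(2),\ 0,\ 0)$ | $\varphi_{\rm h}=(w_\mu-w_{2\mu})/y(2)$ | $\varphi_{\rm h}$ |
| slip | $2w_\mu-z_{\rm h}$ | $2(1+\mu)w_\mu-\varphi_{\rm h}$ | $5\mu$ |
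| climb | $1-w_\mu$ | $1-(1+\mu)w_\mu$ | $\mu$ |

The *signal* of a track is $\xi=Lz-\varphi$. If $\xi_{\rm h}$ is the signal of hold, then slip has signal $-\xi_{\rm h}$ and climb has signal 0. The following properties are verified in Appendix B.

**Lemma 7.**

*(i) On every track, $|z|\le1$ and $|\varphi|\le\psi\le5\mu$.*

*(ii) We have $\xi_{\rm h}(0)=1+\nu$, $|\xi_{\rm h}(1)|\le5$, and $\xi_{\rm h}(i)=0$ for $i\ge2$.*

*(iii) The drift $\lambda_i(|z(i+1)|-|z(i)|)$ equals $-\nu$ at stage 0 of hold, and is at most $2\mu$ elsewhere.*

**The core.** A *position* $p$ consists of a track, a sign $\sigma=\pm1$, and a stage $i$. Let $z(p)$, $\varphi(p)$ and $\xi(p)$ be $\sigma$ times the track's values at $i$. Let $\psi(p)$ be the track's value at $i$, without the sign. Define
$$\begin{aligned}g_\theta(p)&=U\psi(p)+c(1-w_1(i))+\theta U\varphi(p),\\ \rho_\theta(p)&=\tfrac12-U\psi(p)-c(1-w_1(i))+\theta U\xi(p).\end{aligned}$$
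Lemma 7 gives $g_\theta\ge0$ and $|\rho_\theta-\frac12|\le7U\mu+c\le8c\le\frac14$. By construction,
$$\rho_\theta+g_\theta=\tfrac12+\theta U\,Lz.\tag{9}$$

There are five actions. A state $(p,a,k)$ records a position, the previous action, and a key $k=\pm1$. For each $a$, label the other four actions by the pairs $(\sigma',k')\in\{\pm1\}^2$. Taking action $a'$ first determines an *effective position* $\tilde p$.

- If $a'=a$, then $\tilde p=p$.
- If $a'$ has label $(\sigma',k')$, then $\tilde p$ is at stage 0.
  - With probability $1-|z(p)|$, it is on climb, with sign $\sigma'$.
  - With probability $|z(p)|$, it has the sign of $z(p)$. It is then on hold if $k'=k$, and on slip otherwise.

The reward is $\mathbb E\rho_\theta(\tilde p)$. The next state consists of $\tilde p$ after one step of the clock, the action $a'$, and a fresh uniform key. In both cases,
$$\mathbb Ez(\tilde p)=z(p),\qquad\mathbb E|z(\tilde p)|=|z(p)|.\tag{10}$$
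The core has $36\cdot5\cdot2$ states, so $M_\theta$ has 362.

**Lemma 8.** *Under (8), the following hold.*

*(i) $\Delta^{(m)}_{M_\theta}\le\Delta$ for both signs.*

*(ii) Every query has divergence at most $300U^2/\mu^2$.*

*(iii) $\|V^\star_{M_+}-V^\star_{M_-}\|\ge2UH/3$.*

*(iv) If $\nu=\mu$, there is a state at which the loss of every policy, averaged over $\theta$, is at least $\frac H9\min\{U\mu,\ c/\lambda_0\}$.*

*Proof.* We first solve the core. For $s=(p,a,k)$, put
$$V(s)=\frac{1/2+\theta Uz(p)}{1-\beta}.$$
By (9) and (10), every action $a'$ satisfies
$$V(s)-\mathbb E\rho_\theta(\tilde p)-\beta(P^{a'}V)(s)=\mathbb Eg_\theta(\tilde p)\ge0.$$
The action labelled $(\theta,k)$ leads to stage 0 of hold, or to stage 0 of climb with sign $\theta$. At these positions $g_\theta=0$. Hence $V$ solves the Bellman optimality equation, and the gap of $a'$ is $\mathbb Eg_\theta(\tilde p)$. Taking a state with $z=1$ and using Lemma 2(i) proves (iii).

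*Part (i).* While $a'$ is repeated, the effective position follows the clock. So applying $(P^{a'})^j$ to the gap of $a'$ gives $\mathbb E(\Pi^jg_\theta)(\tilde p)$, for every $j\ge0$. Since $H(1-\beta)\le2$, equation (3) and Lemma 2(i) yield
$$\Delta^{(m)}_{M_\theta}\le2^{m-1}\|L^{m-1}g_\theta\|.$$
On each signed track, $U(\psi+\theta\varphi)$ is a combination of $1$, $w_\mu$ and $w_{2\mu}$, with coefficients at most $10U\mu$ in magnitude. These are eigenvectors of $L$ with eigenvalues in $[1,3\mu]$. Also, $Lw_1=2w_1$. Therefore
$$\|L^{m-1}g_\theta\|\le30U\mu(3\mu)^{m-1}+c(1+2^{m-1})\le32\cdot3^{m-1}c,$$
which proves (i).

*Part (ii).* The term squared in Lemma 2(ii) is $2U\,\mathbb E\xi(\tilde p_t)$. Split the query into maximal runs of one action.

Every run but the first starts with a switch at some time $t\ge1$. The label of this switch is fixed by the query, while the key is uniform and independent of the position. For each sign, hold and slip are thus equally likely. Their signals cancel, so $\mathbb E\xi(\tilde p_t)=0$ throughout the run.

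In the first run, the expected time spent at stage $i$ is at most $\beta/((1-\beta)\lambda_i)$. By Jensen's inequality and Lemma 7(ii),
$$\sum_t\big(\mathbb E\xi(\tilde p_t)\big)^2\le\frac H2\left(\frac{(1+\nu)^2}{\lambda_0}+\frac{25}{\lambda_1}\right)=\frac{13H}{\mu^2}.$$
Multiplying by $4U^2\cdot16/(3H)$ proves (ii).

*Part (iv).* Start from a state with $z=0$, and fix any policy. Its core trajectory has the same law under both signs. Let $q_t$ be the probability that $\tilde p_t$ is at stage 0 of hold, and let $\ell_t=\mathbb E|z(p_t)|$. By (10) and Lemma 7(iii),
$$\ell_{t+1}-\ell_t\le\frac{1-\beta}\beta\,\mu\,(2-3q_t).$$
Since $\ell_0=0$,
$$\sum_t\beta^t(\ell_{t+1}-\ell_t)=(1-\beta)\sum_t\beta^t\ell_{t+1}\ge0.$$
It follows that $\sum_t\beta^t(1-q_t)\ge1/(3(1-\beta))$.

The average of $g_+$ and $g_-$ is $U\psi+c(1-w_1)$. This is at least $U\mu$ at stage 0 of slip or climb, and at least $c/\lambda_0$ at every stage $i\ge1$. By (1) and Lemma 2(i), the average loss is at least
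$$\gamma\min\{U\mu,c/\lambda_0\}\sum_t\beta^t(1-q_t)\ge\frac H9\min\{U\mu,c/\lambda_0\}.\qquad∎$$

### 5.3 Minimax rates

Combining the algorithms with the hard family gives our main result.

**Theorem 9.** *For each $m\ge2$, there are constants $K,c_1,c_2>0$ with the following property. Let $|S|\ge362$, $|A|\ge5$, $H\ge K$ and $0<K\epsilon\le\Delta\le1$. The complexity $N$ on $\mathcal C_m(\Delta)$ satisfies*
$$c_1\frac{|S|}{\epsilon^2}\min\Big\{H,\Big(\frac\Delta\epsilon\Big)^{\alpha}\Big\}\ \le\ N\ \le\ c_2\frac{|S||A|}{\epsilon^2}\min\Big\{H,\Big(\frac\Delta\epsilon\Big)^{\alpha}\Big\}\log\frac{|S||A|}\epsilon,$$
*where $\alpha=2/m$ for estimation, and $\alpha=\min\{1,4/(m-1)\}$ for control.*

*Proof.* The upper bound for estimation is Lemma 6 with $\zeta=\epsilon$. For control with $m\le5$, it is Lemma 4.

For control with $m\ge6$, put $x=(8B\Delta/\epsilon)^{1/(m-1)}$ and $\zeta=\Delta/x^m$, so that $8Bx\zeta=\epsilon$. If $H<64Bx^4$, Lemma 4 already gives the bound. Otherwise Lemma 6 gives a policy with loss at most $\epsilon H$, and its query bound is governed by
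$$\frac{x^2}{\zeta^2}=\frac{64B^2x^4}{\epsilon^2}=O\big(\epsilon^{-2}(\Delta/\epsilon)^{4/(m-1)}\big).$$

For the lower bound on estimation, choose
$$\nu=0,\qquad U=4\epsilon,\qquad\mu^2=\min\Big\{\frac H6,\ \Big(\frac c{4\epsilon}\Big)^{2/m}\Big\}.$$
For large enough $K$, condition (8) holds. By Lemma 8(iii), the two optimal value functions differ by more than $2\epsilon H$, so no estimate is correct for both. Lemmas 2(iii) and 8(i)–(ii) give $N=\Omega(|S|\mu^2/\epsilon^2)$.

For the lower bound on control, choose
$$\nu=\mu,\qquad U=\frac{10\epsilon}\mu,\qquad\mu^4=\min\Big\{\frac H{12},\ \frac c{20\epsilon},\ \Big(\frac c{10\epsilon}\Big)^{4/(m-1)}\Big\}.$$
For large enough $K$, we have $\mu\ge4$ and hence $\lambda_0\le2\mu^4$. The three terms in the minimum ensure, respectively, that $\lambda_0\le H/6$, that $c/\lambda_0\ge10\epsilon$, and that $U\mu^m\le c$. So (8) holds, and by Lemma 8(iv) every policy has average loss at least $10\epsilon H/9$. No policy is correct for both signs. Lemmas 2(iii) and 8(i)–(ii) give
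$$N=\Omega(|S|\mu^2/U^2)=\Omega(|S|\mu^4/\epsilon^2).\qquad∎$$

**Comparison with extrapolation.** If $F_{s,a}$ could be measured directly, polynomial extrapolation from skips $d,2d,\dots,(m-1)d$ would recover the gaps with bias of order $\Delta(d/H)^{m-1}$. This suggests the exponent $\alpha=1/(m-1)$. However, measuring $F_{s,a}$ requires $V^\star$. Theorem 9 rules out this exponent for both problems, for every $m\ge3$.

**Sensing steps versus frames.** The savings do not extend to the number of frames simulated. Take a one-state core with $\eta=1$, actions $a=\pm1$, and $\rho_\theta(a)=\frac12+4\theta a\epsilon$, where $\epsilon\le1/16$. Its price of order $m$ is at most $2^{m+2}\epsilon$, and every policy has average loss at least $4\epsilon H/3$. A query of length $d$ has divergence $O(d\epsilon^2/H)$. Counting frames in the proof of Lemma 2(iii) shows that control needs $\Omega(|S|H/\epsilon^2)$ of them, with the same dependence on $H$ and $\epsilon$ as in [12].

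## 6 Conclusion

We have determined how much sensing a bound on the cost of repetition can save in finite MDPs with a simulator. The original price of inertia removes the horizon from the sensing cost when a constant action already suffices, and gives no improvement in rate just beyond that point. Higher-order prices do justify intermediate frame-skips. The customary method of learning and acting with a single skip is minimax optimal up to order five, and is beaten from order six onwards.

Our bounds match up to a logarithm for a fixed number of actions, and we leave the exact dependence on $|A|$ open. The learners know $m$ and $\Delta$, and we have not shown that the fit in Lemma 6 can be computed efficiently. The results also do not address the benefits that frame-skipping may bring through exploration or function approximation.

## A Proof of Lemma 5

Let $p(t)=\sum_{k<m}\binom tk\nabla^k\phi(0)$. For integers $t\ge0$, Newton's formula gives
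$$\phi(t)-p(t)=\sum_{j=0}^{t-m}\binom{t-1-j}{m-1}\nabla^m\phi(j).$$
Hence $|\phi(t)-p(t)|\le\binom tmZ/D^m\le Z(t/D)^m$. Since $m\ge2$, we also have $p(0)=0$ and $p(1)=\phi(1)$.

Write $p(t)=\sum_{k=1}^{m-1}a_k(t/D)^k$. For $1\le j<m$, we have $|p(jD)|\le(1+m^m)Z$. The matrix $(j^k)_{1\le j,k<m}$ is invertible and depends only on $m$. So $\sum_k|a_k|\le(B-1)Z$ for some constant $B\ge1$.

It follows that $|\phi(1)|\le BZ/D$. For $1\le d\le D$,
$$|\phi(d)-d\phi(1)|\le Z\Big(\frac dD\Big)^m+\sum_{k\ge2}|a_k|\frac{d^k-d}{D^k}\le BZ\frac{d^2}{D^2}.\qquad∎$$

## B Proof of Lemma 7

Put $w=w_\mu(2)=(1-\mu/\lambda_0)(1-1/\mu)\ge9/16$. Then $w_\mu(3)=w/2$, and $w_\mu(4)=w_{2\mu}(3)=0$. Since $1-2/\mu\le(1-1/\mu)^2$,
$$w_{2\mu}(2)\le w\Big(1-\frac1\mu\Big)\le w\,\frac{1+2\mu}{2+2\mu}.$$
Therefore
$$y(2)\ge\frac w{2+2\mu}=y(3)\ge\frac1{5\mu},\qquad y(4)=y(5)=0.\tag{11}$$

*Part (i).* By (11), $0\le z_{\rm h}\le1$ and $0\le\varphi_{\rm h}\le5\mu$. On climb, $0\le z\le1$ and $-\mu\le\varphi\le1$.

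On slip, $\varphi$ is the difference of two numbers in $[0,5\mu]$. For its levels, $z(1)=1-(2\mu-\nu)/\lambda_0$ and $z(1)-z(2)=2(w_\mu(1)-w)+\nu/\lambda_0$. Thus
$$1=z(0)\ge z(1)\ge z(2)=2w-1>0.\tag{12}$$
Finally, $z(3)=w-z_{\rm h}(3)\in[-1,1]$, and $z(4)=z(5)=0$.

*Part (ii).* On stages $i\ge2$, we have $z_{\rm h}=y/y(2)$, and so $Lz_{\rm h}=\varphi_{\rm h}$ there. At stage 0, $Lz_{\rm h}=1+\nu$ and $\varphi_{\rm h}=0$. At stage 1,
$$\xi_{\rm h}(1)=1-\frac{(1+\lambda_1)\nu}{\lambda_0}-\frac\mu{\lambda_0\,y(2)}.$$
The first subtracted term lies in $[0,1/2]$. By (11), the second lies in $[0,5]$.

*Part (iii).* On stages $i\ge2$, the drift is at most $\lambda_i\le2\mu$, because $|z|\le1$. On climb, it is $\mu w_\mu(i)\le\mu$. On stages 0 and 1 of slip, it is non-positive by (12). On hold, it is $-\nu$ at stage 0, and $\lambda_1\nu/\lambda_0\le1$ at stage 1. ∎
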